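# When Averaging Loses to AIC: The Cost of Estimated Weights in Possibly Nonstationary Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to first order, the mean squared prediction error (MSPE) of the forecast that averages AR(1), …, AR($K_n$) with weights chosen by the Mallows, Shibata or Akaike model averaging criterion. The data follow an AR(∞) process of unknown integration order, and one realization is used for estimation, weighting and prediction. The innovations are independent, have bounded moments of every order and satisfy a small-ball condition. The number of models diverges subject to $K_n^3\log^2K_n=O(n)$.

The excess MSPE is asymptotically the oracle averaging risk **plus** $\sigma^2\log K_n/n$. The three criteria are therefore optimal if and only if the added term is negligible. Suppose $K_n$ grows like $n^\kappa$ with $\kappa>0$. For every ARIMA process with a nontrivial invertible moving-average part, the ratio of the excess MSPE of averaging to that of AIC then tends to $1+2\kappa\log(1/\varrho)>1$, where $\varrho$ is the largest modulus of the inverse moving-average roots. If the approximation error instead decays like $\exp(-\alpha k^\gamma)$, averaging eventually beats the best fixed order for $\gamma<1/2$ and loses to it for $1/2<\gamma<1$.

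No rescaling of the Mallows penalty by factors bounded away from zero and infinity is optimal for all infinite-order processes. Replacing the dimension $k$ by $k+\sqrt{k\log k}$ gives a criterion that is.

**Keywords:** Model Averaging, Model Selection, Integrated Autoregressions, Same-Realization Prediction, Asymptotic Optimality

**JEL classification:** C22, C52, C53

## 1 Introduction

A forecaster who fits autoregressions must deal with an unknown lag order. Model selection (MS) commits to one order, most often through the criterion of Akaike (1974). Model averaging (MA) distributes weight over all of them. The case for AIC rests on Shibata (1980), who proved it efficient for infinite-order processes when an independent copy is predicted. Ing and Wei (2003, 2005) treated the future of the observed series, and Ing, Sin and Yu (2010, 2012) allowed unit roots.

The corresponding method for averaging is the Mallows criterion of Hansen (2007, 2008). Liao et al. (2021) studied averaging for stationary AR(∞) processes. Lin (2023) considered integrated processes and split the MSPE at nonrandom weights into terms for nonstationarity, complexity and fit. He showed that the best weights improve on the best order by a fixed proportion under algebraic decay, and by a vanishing proportion under exponential decay. He also introduced Shibata and Akaike versions of the criterion. These results suggest that averaging sometimes helps and costs nothing otherwise.

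Two things stand in the way of that conclusion. First, Lin's optimality theorems insert estimated weights into a risk function derived for nonrandom ones. They do not give the MSPE of the forecast actually made. Second, they require $K_n^{1/2}$ to be small relative to $n$ times the oracle risk. For ARIMA processes this means $K_n=o(\log^2n)$, which excludes common choices such as the $n^{1/4}$ rule of Schwert (1989).

We compute the actual MSPE without that requirement and find a fourth term, $\sigma^2\log K_n/n$. It is the cost of estimating the weights, and it does not depend on the coefficients, the integration order or the shape of the innovation distribution. The oracle risk of an ARIMA process is itself at most of order $\log n/n$. With polynomially many lags, the fourth term therefore makes averaging strictly worse than AIC.

The closest results concern regression. Peng and Yang (2022) and Cui and Yang (2026) compare the oracle risks of MA and MS. Peng, Li and Yang (2025) prove oracle inequalities for Mallows averaging whose remainders contain powers of the logarithm of the number of models. Peng (2026) obtains minimax aggregation rates. Such bounds give sufficient conditions for optimality. To our knowledge, a first-order formula valid for every signal, and the necessary and sufficient condition it implies, are new even for Gaussian regression.

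Several of our tools are borrowed. The reduction of nested averaging to isotonic regression appears in Beran and Dümbgen (1998) and Chen, Klusowski and Tan (2023). Random walk identities were applied to AIC by Shibata (1976) and Woodroofe (1982), and to isotonic regression by Soloff, Guntuboyina and Pitman (2019). Separating the latest observations from the estimates follows Ing and Wei (2003). Our corrected criterion uses the idea of slightly enlarging an unbiased penalty, as in Cavalier and Tsybakov (2001) and Cavalier and Golubev (2006).

Under the assumptions of Section 2, our contributions are the following.

1. We give the MSPE at estimated weights, with an error bound, and a necessary and sufficient condition for optimality.

2. For polynomially growing $K_n$, we find the factor by which averaging loses to AIC for ARIMA processes. Among stretched-exponential decay rates, we show that the comparison with the best fixed order changes sign at $\exp(-\alpha\sqrt k)$.

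3. We prove that bounded rescalings of the penalty cannot restore optimality for all infinite-order processes, and we give a nonlinear penalty that does.

Section 2 sets out the model. Section 3 contains the MSPE formula and the MA–MS comparisons. Section 4 treats other penalties, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model framework and assumptions

We observe $y_1,\dots,y_n$ from

$$A(L)(1-L)^dy_t=\epsilon_t\quad(t\ge1),\qquad y_t=0\quad(t\le0),\tag{2.1}$$

where $L$ is the lag operator and the $\epsilon_t$, $t\in\mathbb Z$, are independent with mean zero and variance $\sigma^2>0$. The function $A(z)=1+\sum_{j\ge1}a_jz^j$ satisfies

$$A(z)\ne0\ \text{ for }|z|\le1,\qquad\sum_jj|a_j|<\infty.\tag{2.2}$$

By the weighted form of Wiener's lemma, $1/A(z)=\sum_{j\ge0}b_jz^j$ with $\sum_j j|b_j|<\infty$.

Put $z_t=(1-L)^dy_t$ and $z_{t,\infty}=\sum_{j\ge0}b_j\epsilon_{t-j}$. Let $-\mathbf a(k)$ be the coefficient vector of the best linear predictor of $z_{t,\infty}$ from $k$ lags, and write its error variance as $\sigma^2+B_k$. The process has *infinite order* if $B_k>0$ for all $k$, and *finite order* otherwise.

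Write $K=K_n$ and $N=n-K$. For $1\le k\le K$, regress $y_{t+1}$ on $(y_t,\dots,y_{t-k+1})$ over $t=K,\dots,n-1$. Denote the resulting forecast by $\hat y_{n+1}(k)$ and the mean squared residual by $\hat\sigma^2(k)$. For $\mathbf w$ in the unit simplex $\mathcal H_n\subset\mathbb R^K$, let $\hat y_{n+1}(\mathbf w)=\sum_kw_k\hat y_{n+1}(k)$, and let $\hat\sigma^2_{\mathbf w}$ be the mean squared residual of the averaged fit.

The Mallows (MMA), Shibata (SMA) and Akaike (AMA) criteria are, respectively,

$$N\hat\sigma_{\mathbf w}^2+2\hat\sigma^2(K)\sum_kw_kk,\qquad\Big(N+2\sum_kw_kk\Big)\hat\sigma^2_{\mathbf w},\qquad\log\hat\sigma^2_{\mathbf w}+\frac2N\sum_kw_kk.\tag{2.3}$$

Each is minimized over all of $\mathcal H_n$, so $d$ need not be known. The AIC order $\hat k$ minimizes $\log\hat\sigma^2(k)+2k/N$. For possibly random weights, the excess MSPE is

$$Q_n(\mathbf w)=\mathrm E\{y_{n+1}-\hat y_{n+1}(\mathbf w)\}^2-\sigma^2.$$

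We define $Q_n(k)$ in the same way for a possibly random order $k$.

Our benchmark is the oracle risk of Lin (2023). Let $\mathcal H_n^d$ consist of the weights that vanish on orders below $d$, and set

$$\eta_n=\min_{\mathbf w\in\mathcal H_n^d}\Big\{\frac{\sigma^2d^2}N+\frac{\sigma^2}N\sum_{i,j}w_iw_j\min(i,j)+\sum_{i,j}w_iw_jB_{\max(i,j)-d}\Big\}.\tag{2.4}$$

We call $\hat{\mathbf w}$ *asymptotically optimal* if $Q_n(\hat{\mathbf w})/\eta_n\to1$.

**Assumption 1.** The integer $d\ge0$ is fixed.

**Assumption 2.** There are $\nu,C>0$ such that $\Pr(|\sum_{t\ge1}c_t\epsilon_t-x|\le s)\le Cs^\nu$ for every real $x$, every $s>0$ and every finitely supported unit vector $(c_t)$.

**Assumption 3.** $\sup_t\mathrm E|\epsilon_t|^q<\infty$ for every $q$.

**Assumption 4.** $K_n\to\infty$ and $K_n^3\log^2K_n=O(n)$.

Assumptions 1–3 are those of Lin (2023), and Gaussian innovations satisfy them. His growth condition is $K_n^{\max(4d-1,3)}=o(n)$. Assumption 4 is stronger by a logarithmic factor when $d\le1$ and weaker when $d\ge2$. We impose no lower bound on $N\eta_n$.

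We write $x_n\sim y_n$ if $x_n/y_n\to1$, and $x_n\asymp y_n$ if the ratio is bounded away from zero and infinity. The constants $c$ and $C$ may change from line to line.

## 3 The MSPE at estimated weights

**Theorem 1.** Assume (2.1), (2.2) and Assumptions 1–4. Let $\hat{\mathbf w}$ minimize any of the criteria (2.3), and put $H_n=N\eta_n/\sigma^2+\log K_n$. Then

$$\frac{N}{\sigma^2}Q_n(\hat{\mathbf w})=H_n+O\big(\sqrt{H_n\log H_n}\big).$$

In particular,

$$Q_n(\hat{\mathbf w})\sim\eta_n+\frac{\sigma^2\log K_n}N.\tag{3.1}$$

The logarithm has a simple explanation. The proof of Lemma 1 shows that the Mallows weights are the distribution of the order selected with penalty factor $1/U$, where $U$ is uniform on $(0,1)$. The factor used by $C_p$ and AIC is 2. The mixture also includes factors arbitrarily close to 1, the minimal penalty of Birgé and Massart (2007).

Informally, a factor $1+\varepsilon$ admits about $\varepsilon^{-2}$ useless lags. The total weight beyond $j$ useless lags is then about $j^{-1/2}$, and the squares of these weights sum to a logarithm.

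**Corollary 1.** Under the assumptions of Theorem 1, each of MMA, SMA and AMA is asymptotically optimal if and only if $\log K_n=o(N\eta_n)$. This condition holds whenever $B_k\asymp k^{-\alpha}$ for some $\alpha>0$.

Under algebraic decay, the feasible forecast thus delivers the oracle gain found by Lin (2023). Under faster decay the outcome is different.

**Theorem 2.** Let the assumptions of Theorem 1 hold. In (ii) and (iii), assume also that $\log K_n/\log n\to\kappa>0$.

(i) *Finite order.* $NQ_n(\hat{\mathbf w})\sim\sigma^2\log K_n$, whereas $NQ_n(\hat k)=O(1)$.

(ii) *Exponential decay.* If $\log B_k=-\alpha k+O(\log k)$ with $\alpha>0$, then

$$\lim_{n\to\infty}\frac{Q_n(\hat{\mathbf w})}{Q_n(\hat k)}=1+\alpha\kappa.$$

(iii) *Stretched-exponential decay.* Let $B_k\asymp\exp(-\alpha k^\gamma)$ with $\alpha>0$, and put

$$\Delta_n=\frac N{\sigma^2}\Big\{Q_n(\hat{\mathbf w})-\min_{\max(1,d)\le k\le K}Q_n(k)\Big\}.$$

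If $1/2<\gamma<1$, then $\Delta_n\sim\kappa\log n$. If $0<\gamma<1/2$, then $\Delta_n\le-c(\log n)^{1/\gamma-1}$ for some $c>0$ and all large $n$.

Part (ii) covers every ARIMA($p,d,q$) process whose ARMA part is causal and invertible, has no common factors, and has $q\ge1$. Indeed $B_k\asymp\sum_{j>k}a_j^2$, so $\alpha=2\log(1/\varrho)$, with $\varrho$ the largest modulus of the inverse moving-average roots. See also Ing and Wei (2005, Example 1).

For an IMA(1,1) process with $K_n\asymp n^{1/4}$, the limit is about 1.35 when $\varrho=0.5$ and about 2.15 when $\varrho=0.1$. The terms being compared grow only logarithmically, so these limits do not rule out gains from averaging in moderate samples.

**Remark 1.** Consider fixed-design Gaussian regression with known variance and nested models of dimensions $0,1,\dots,K$. Lemma 4 gives the analogue of Theorem 1 for in-sample risk. It holds in finite samples, for every mean vector, with a universal constant.

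## 4 Other MA criteria

A natural response to Theorem 2 is to change the factor 2 in the Mallows penalty. The next result shows that this cannot work for all processes, however slowly $K_n$ grows.

**Theorem 3.** Fix $d$, the innovations and $K_n$ satisfying Assumptions 1–4. Let $\lambda_n$ be any nonrandom sequence bounded away from zero and infinity, and let $\hat{\mathbf w}^\lambda$ minimize

$$N\hat\sigma^2_{\mathbf w}+2\lambda_n\hat\sigma^2(K)\sum_kw_kk$$

over $\mathcal H_n$. There is an infinite-order process satisfying (2.1) and (2.2) for which

$$\limsup_{n\to\infty} Q_n(\hat{\mathbf w}^\lambda)/\eta_n>1.$$

If $\lambda_n$ has a limit point at or below 1, too much noise is admitted. If it has one above 1, weak signals are discarded. The remedy is a surcharge that exceeds the $\sqrt k$ fluctuations of the residual sum of squares but is small relative to $k$. Define

$$C_n^+(\mathbf w)=N\hat\sigma^2_{\mathbf w}+2\hat\sigma^2(K)\sum_{k=1}^Kw_k\big(k+\sqrt{k\log k}\big).\tag{4.1}$$

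Minimizing (4.1) is again a quadratic program.

**Theorem 4.** Assume (2.1), (2.2) and Assumptions 1–4. Let $\hat{\mathbf w}^+$ minimize (4.1) over $\mathcal H_n$, and put $H_n^+=e+N\eta_n/\sigma^2$. Then

$$\frac N{\sigma^2}\{Q_n(\hat{\mathbf w}^+)-\eta_n\}=O\Big(\sqrt{H_n^+\log H_n^+}\Big).$$

Hence $\hat{\mathbf w}^+$ is asymptotically optimal for every infinite-order process, and $NQ_n(\hat{\mathbf w}^+)=O(1)$ for every finite-order process.

The corrected criterion matches AIC to first order in the setting of Theorem 2(ii), and it keeps the oracle gain under algebraic decay.

## 5 Conclusion

Under Assumptions 1–4, estimating Mallows-type weights adds $\sigma^2\log K_n/N$ to the first-order prediction risk of an integrated autoregression. The addition is negligible under algebraic decay. For ARIMA processes with polynomially many candidate lags, it makes averaging strictly less efficient than AIC. A small nonlinear change to the penalty removes it.

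Our error bound does not resolve terms of order $1/N$, including the nonstationarity term in (2.4), and it leaves the boundary $\gamma=1/2$ in Theorem 2(iii) undecided. Larger $K_n$, cross-validated weights and multistep forecasts are not treated here.

## Appendix A: Mathematical proofs

Rescale so that $\sigma=1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Products and powers of vectors are componentwise. The vector $G$ is standard normal. Put

$$h(x)=\{(x+e)\log(x+e)\}^{1/2}.$$

Both $h$ and $h^{4/3}$ are increasing and concave on $[0,\infty)$.

Lemmas 1–4 solve a Gaussian sequence problem, with universal constants. Lemmas 5–9 transfer the solution to the autoregression.

### A.1 The sequence problem

For $\xi\in\mathbb R^m$ and positive $\pi_1,\dots,\pi_m$, consider

$$F(\varphi)=\sum_j\{(1-\varphi_j)^2\xi_j^2+2\pi_j\varphi_j\}\quad\text{on}\quad\Phi=\{1\ge\varphi_1\ge\dots\ge\varphi_m\ge0\}.\tag{A.1}$$

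The slopes of the least concave majorant of the points $(\sum_{l\le k}\pi_l,\sum_{l\le k}\xi_l^2)$, $0\le k\le m$, are

$$x_j=\min_{0\le i<j}\ \max_{j\le k\le m}\frac{\sum_{i<l\le k}\xi_l^2}{\sum_{i<l\le k}\pi_l}.\tag{A.2}$$

A *block* is a maximal interval $I$ on which $x_j$ is constant. Its value there is $|\xi_I|^2/\pi(I)$, where $\pi(I)=\sum_{j\in I}\pi_j$.

For $a\in\mathbb R^m$, define $\bar a$ by (A.2) with $a$ in place of $\xi^2$ and $\pi\equiv1$. Then

$$\max_{0\le k\le m}\sum_{j\le k}(a_j-x)=\sum_j(\bar a_j-x)_+,\tag{A.3}$$

and the maximum is attained at $k=\#\{j:\bar a_j>x\}$.

**Lemma 1.** The vector $\hat\varphi_j=(1-1/x_j)_+$ minimizes (A.1), and all minimizers give the same $P(\xi)=(1-\hat\varphi)\xi$. The map $P$ is 1-Lipschitz, and $|P(\xi)|^2\le\sum_j\pi_j$. If $P_s$ is the map for the penalties $s^2\pi_j$, $s>0$, then $|P_s(\xi)-P(\xi)|\le2|s-1|(\sum_j\pi_j)^{1/2}$.

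*Proof.* With $k(u)=\#\{j:\varphi_j>u\}$,

$$F(\varphi)-F(0)=2\int_0^1\sum_{j\le k(u)}\{\pi_j-(1-u)\xi_j^2\}\,du.$$

For each $u$, the integrand is smallest at $k(u)=\#\{j:x_j>1/(1-u)\}$, which is the choice made by $\hat\varphi$. Strict convexity in $\varphi\xi$ gives the uniqueness claim.

On a block, $P(\xi)_I=\xi_I\min\{1,\pi(I)/|\xi_I|^2\}$. This is the identity inside the ball of radius $\pi(I)^{1/2}$ and inversion outside it. Its norm is at most $\pi(I)^{1/2}$, and its Jacobian has norm at most one. By (A.2), $P$ is continuous. Along a line segment the blocks and branches change only finitely often, so $P$ is 1-Lipschitz.

Replacing $\pi$ by $s^2\pi$ preserves the blocks, and the derivative of $P_s(\xi)_I$ in $s$ has norm at most $2\pi(I)^{1/2}$. □

Now let $\xi=\tau+G$, and define

$$R=\mathrm E|\hat\varphi\xi-\tau|^2,\qquad r(\varphi)=|(1-\varphi)\tau|^2+|\varphi|^2,\qquad r^*=\min_\Phi r.$$

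The function $r+m$ has the form (A.1) with $\tau^2+1$ in place of $\xi^2$ and $\pi\equiv1$. Hence, with $t=\overline{\tau^2}$, its minimizer and minimum are

$$\varphi_j^*=\frac{t_j}{1+t_j},\qquad r^*=\sum_j\varphi_j^*.\tag{A.4}$$

We also use the sublinear functional

$$\Lambda(a)=\sup\{\langle v,a\rangle:v_1\ge\dots\ge v_m\ge0,\ |v|\le1\}.$$

**Lemma 2.** (i) With $s_k=a_1+\dots+a_k$ for $k\le m$,

$$\Lambda(a)^2=\sum_j(\bar a_j)_+^2\le2\sum_{l\ge0}2^{-l}\max_{2^l\le k<2^{l+1}}(s_k)_+^2.$$

(ii) $\mathrm E\Lambda(G^2-1)^2=\log(1+m)+O(1)$, and $\mathrm E\Lambda(G^2-1-c)^2\le C\log(e/c)$ for $0<c\le1$.

*Proof.* (i) Summation by parts gives $\langle v,a\rangle\le\langle v,\bar a\rangle\le|\bar a_+|$, and $v\propto\bar a_+$ attains this bound. It also gives

$$\langle v,a\rangle\le\sum_lv_{2^l}\max_{2^l\le k<2^{l+1}}(s_k)_+.$$

Apply the Cauchy–Schwarz inequality and $\sum_l2^lv_{2^l}^2\le2|v|^2$.

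(ii) For a random walk with independent, identically distributed, integrable steps, Kac (1954) proved that $\mathrm E\max_{0\le k\le m}s_k=\sum_{k=1}^m\mathrm E(s_k)_+/k$. Apply this to (A.3) with $a=G^2-1$, and integrate over $x>c\ge0$. This gives

$$\mathrm E\Lambda(G^2-1-c)^2=\sum_{k=1}^m\mathrm E(\chi_k^2/k-1-c)_+^2.$$

By the nonuniform Berry–Esseen bound, the distribution function of the standardized $\chi_k^2$ differs from the normal one at $x$ by at most $Ck^{-1/2}(1+|x|)^{-3}$. For $c=0$, the $k$th term is therefore $1/k+O(k^{-3/2})$. For $c>0$, second and fourth moments bound it by $C\min\{k^{-1},(ck)^{-2}\}$. □

**Lemma 3.** Suppose $1\le\pi_j\le3$ and $\sum_{j\le k}(\pi_j-1)\le h(k)$ for all $k$. Then

$$|\sqrt R-\sqrt{r^*}|\le C\big\{\|\Lambda(G^2-\pi)\|_2+\sqrt{\log(e+r^*)}\big\}.$$

*Proof.* Let

$$W=\max_k\frac{|\sum_{j\le k}(G_j^2-1)|}{h(k)}+\max_k\frac{|\sum_{j>k}\tau_jG_j|}{h(\sum_{j>k}\tau_j^2)}.$$

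The sums in the second numerator are values of a Brownian motion at the times $\sum_{j>k}\tau_j^2$. Doob's inequality on dyadic ranges gives $\mathrm EW^4\le C\sum_l(l+1)^{-2}\le C$. By Hölder's and Jensen's inequalities,

$$\mathrm E\{Wh(X)\}\le Ch(\mathrm EX)\quad\text{for every random }X\ge0.\tag{A.5}$$

Every $v\in\Phi$ is a mixture of indicators of initial segments. Concavity of $h$ thus gives

$$|\langle v,G^2-1\rangle|\le Wh\Big(\sum_jv_j\Big),\qquad|\langle1-v,\tau G\rangle|\le Wh(\langle1-v,\tau^2\rangle).\tag{A.6}$$

With $\psi=1-\varphi$, expansion yields

$$F(\varphi)-|G|^2=r(\varphi)-2\langle\varphi,G^2-\pi\rangle+\langle\varphi^2,G^2-1\rangle+2\langle\psi^2,\tau G\rangle.$$

By (A.6), the last two terms total at most $3Wh(r(\varphi))$ in absolute value. At $\varphi^*$, the right side has mean $r^*+2\langle\varphi^*,\pi-1\rangle$. This is at most $r^*+2h(r^*)$, by (A.4) and the same mixture argument.

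Put $\bar r=\mathrm Er(\hat\varphi)$ and $\Lambda_0=\|\Lambda(G^2-\pi)\|_2$. Taking expectations in $F(\hat\varphi)\le F(\varphi^*)$ gives

$$r^*\le\bar r\le r^*+2\Lambda_0\sqrt{\bar r}+Ch(\bar r).$$

This first implies $\bar r\le C(1+r^*+\Lambda_0^2)$, and then

$$0\le\sqrt{\bar r}-\sqrt{r^*}\le C\big\{\Lambda_0+\sqrt{\log(e+r^*)}\big\}.\tag{A.7}$$

It remains to compare $R$ with $\bar r$. We have

$$|\hat\varphi\xi-\tau|^2=r(\hat\varphi)+\langle\hat\varphi^2,G^2-1\rangle+2\langle\hat\psi^2,\tau G\rangle-2\langle\hat\psi,\tau G\rangle.$$

For the last term we need a bound on $\langle\hat\psi,\tau^2\rangle$. Let $k=\#\{j:\hat\psi_j<1/2\}$, so that $k\le4r(\hat\varphi)$. The first $k$ indices are a union of blocks with $x_j>1$, so $\sum_{j\le k}\hat\psi_j\xi_j^2=\sum_{j\le k}\pi_j\le3k$. Use $\tau_j^2\le2\xi_j^2+2G_j^2$ on these indices and $\hat\psi_j\le2\hat\psi_j^2$ on the others. The result is

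$$\langle\hat\psi,\tau^2\rangle\le7k+Wh(k)+2r(\hat\varphi).$$

Its mean is at most $C(1+\bar r)$. Hence $|R-\bar r|\le Ch(\bar r)$ by (A.5) and (A.6). Together with (A.7), this proves the lemma. □

**Lemma 4.** Let $\pi\equiv1$ and $H=e+r^*+\log m$. For every $m\ge1$ and every $\tau$,

$$|\sqrt R-\sqrt H|\le C\sqrt{\log H}.$$

*Proof.* Let $J=\#\{j:t_j>H^{-2}\}$. By (A.4), $J\le2H^3$. Solve (A.1) separately on $j\le J$ and on $j>J$, either of which may be empty. Denote the solutions by $\hat\varphi^{(1)},\hat\varphi^{(2)}$, their risks by $R_1,R_2$, and the oracle risks by $r_1^*,r_2^*$. Since $J$ separates blocks of $t$, we have $r^*=r_1^*+r_2^*$.

*Step 1: the first part.* Lemmas 2 and 3 give $R_1=r_1^*+O(\sqrt{H\log H})$.

*Step 2: the second part.* In this step all vectors are restricted to $j>J$. Since $t_j\le H^{-2}$,

$$r_2^*\le|\tau|^2\le r_2^*+1,\qquad\sum_{J<j\le J+k}\tau_j^2\le\min(kH^{-2},2H).$$

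Lemma 2(i) and Doob's inequality give

$$\Lambda(\tau^2)^2=\sum_jt_j^2\le C,\qquad\Lambda(-\tau^2)=0,\qquad\mathrm E\Lambda(\pm\tau G)^2\le C\sum_l\min(H^{-2},H2^{-l})\le C.$$

Put $c=H^{-3}$, and note that $\log(1+m-J)=\log m+O(\log H)$. As $\xi^2=G^2+\tau^2+2\tau G$, sublinearity and Lemma 2(ii) yield

$$\mathrm E\Lambda(\xi^2-1)^2=\log m+O(\sqrt H),\qquad\mathrm E\Lambda(\xi^2-1-c)^2=O(\log H).\tag{A.8}$$

Summing over blocks gives $|\hat\varphi^{(2)}\xi|^2=\sum_j(x_j-1)_+^2/x_j$. For $x\ge1$,

$$0\le(x-1)^2-\frac{(x-1)^2}x\le2c(x-1)^2+4(x-1-c)_+^2,$$

as one sees by treating $x-1\le2c$ and $x-1>2c$ separately. Thus $\mathrm E|\hat\varphi^{(2)}\xi|^2=\log m+O(\sqrt H)$.

Moreover $|\hat\varphi^{(2)}|\le\Lambda(\xi^2-1)$, so

$$\mathrm E|\langle\hat\varphi^{(2)}\xi,\tau\rangle|\le\mathrm E\big[\Lambda(\xi^2-1)\{\Lambda(\tau^2)+\Lambda(\tau G)+\Lambda(-\tau G)\}\big]=O(\sqrt H).$$

Therefore $R_2=r_2^*+\log m+O(\sqrt H)$.

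*Step 3: joining the parts.* The vector $\tilde\varphi=(\hat\varphi^{(1)},\hat\varphi^{(2)})$ minimizes the quadratic $F$ over a convex set containing $\Phi$. The vector $\varphi^c=(\hat\varphi^{(1)}\vee c,\ \hat\varphi^{(2)}\wedge c)$ lies in $\Phi$. Hence

$$|(\hat\varphi-\tilde\varphi)\xi|^2\le F(\hat\varphi)-F(\tilde\varphi)\le F(\varphi^c)-F(\tilde\varphi).$$

Raising the first part to $c$ increases $F$ by at most $2cJ\le4$. On a block $I$ of the second part with slope $x$ and $1-1/x>c$, lowering the weight to $c$ increases $F$ by

$$|I|x(1-1/x-c)^2\le|I|(x-1-c)^2.$$

By (A.8), $\mathrm E|(\hat\varphi-\tilde\varphi)\xi|^2=O(\log H)$. So $\sqrt R=\sqrt{R_1+R_2}+O(\sqrt{\log H})$, and Steps 1 and 2 finish the proof. □

### A.2 Transfer to the autoregression

From now on $m=K-d$. We write $X=O_L(c_n)$ if, for every $q$, $\|X\|_q\le C_qc_n$ for all large $n$, uniformly in any indices. An event is *negligible* if its probability is $O(n^{-q})$ for every $q$. By Hölder's inequality, variables that are $O_L(n^C)$ can be ignored on negligible events.

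Whittle's (1960) inequalities state, under Assumption 3, that a linear form $c'\epsilon$ is $O_L(|c|)$ and that a centered quadratic form with matrix $\mathsf M$ is $O_L(\|\mathsf M\|_F)$. In particular, for nonrandom matrices $\mathsf A$ and $\mathsf B$,

$$\langle\mathsf A\epsilon,\mathsf B\epsilon\rangle-\mathrm E\langle\mathsf A\epsilon,\mathsf B\epsilon\rangle=O_L(\|\mathsf A\|\,\|\mathsf B\|_F).\tag{A.9}$$

The spectral density of $z_{t,\infty}$ is bounded above and away from zero. Consequently, with $\mathbf a=(a_j)$,

$$B_k\asymp|\mathbf a-\mathbf a(k)|^2\asymp\sum_{j>k}a_j^2,\qquad B_k=O(k^{-2}),\qquad\sum_kB_k^{1/2}<\infty.\tag{A.10}$$

The $\ell^1$ norm of $\mathbf a(k)$ is at most $\sum_j|a_j|+\sqrt k\,|\mathbf a-\mathbf a(k)|\le C$.

Let $u_t\in\mathbb R^m$ be the Gram–Schmidt orthonormalization in $L^2$ of $z_{t,\infty},\dots,z_{t-m+1,\infty}$. Write

$$z_{t+1,\infty}=\theta'u_t+e_t,\qquad e_t=\epsilon_{t+1}+\rho_t,$$

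where $\mathrm Eu_t\rho_t=0$, $\mathrm E\rho_t^2=B_m$ and $\theta_j^2=B_{j-1}-B_j$. The entry $u_{t,j}$ is a normalized backward prediction error, with coefficients given by $\mathbf a(j-1)$ in reverse order. Thus $u_{t,j}$ and $e_t$ are filters of $z_{\cdot,\infty}$, and also of the innovations, with uniformly bounded $\ell^1$ norms.

Put $\tau=\sqrt N\theta$ and $T_j=NB_j$, and let $r_n^*$ be the oracle risk (A.4) for this $\tau$. With $\varphi_j=\sum_{k\ge d+j}w_k$, the expression in (2.4) equals $\{d(d+1)+r(\varphi)+T_m\}/N$. When $d=0$, the constraint $\varphi_1=1$ raises the minimum of $r$ by at most one. Hence

$$N\eta_n=r_n^*+T_m+O(1),\qquad\frac{jT_j}{j+T_j}\le r_n^*+T_m\le j+T_j\quad(1\le j\le m).\tag{A.11}$$

The lower bound follows from $r(\varphi)+T_m\ge j\varphi_j^2+(1-\varphi_j)^2T_j$.

Define $u_t^0$ and $e_t^0$ by the same filters applied to $z_t$. The nonstationary regressors are

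$$v_{t,i}=N^{1/2-i}(1-L)^{d-i}y_t=N^{1/2-i}\sum_{j<t}b_j^{(i)}\epsilon_{t-j},\qquad1\le i\le d,$$

where $b^{(i)}$ is the $i$-fold cumulative sum of $b$. Their coefficients on the innovations are $O(N^{-1/2})$, so $v_{t,i}=O_L(1)$.

Let $V$, $U$ and $X$ have rows $v_t'$, $u_t^{0\prime}$ and $(y_t,\dots,y_{t-K+1})$, for $K\le t<n$. The AR($d+j$) regressors span the same space as $V$ and the first $j$ columns of $U$. Also,

$$y_{t+1}=\sum_{i<d}(1-L)^iy_t+z_{t+1},\qquad z_{t+1}=\theta'u_t^0+e_t^0.\tag{A.12}$$

All terms involving $V$ are absent when $d=0$.

The next lemma is of the type proved by Ing and Wei (2003) and Ing, Sin and Yu (2010).

**Lemma 5.** $\|(V'V/N)^{-1}\|=O_L(1)$ and $\|(X'X)^{-1}\|=O_L(n^C)$.

*Proof.* Fix an integer $J$ and a unit vector $c\in\mathbb R^d$. Take $J$ consecutive groups of $\lfloor N/J\rfloor$ rows. On each group, $Vc/\sqrt N$ equals a triangular Toeplitz matrix $\Gamma_c$ applied to that group's innovations, plus a function of earlier innovations.

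Since $b_j^{(i)}\sim j^{i-1}/\{A(1)(i-1)!\}$, the step kernel of $N\Gamma_c$ converges in $L^2([0,1/J]^2)$, uniformly in $c$, to

$$\frac{1(x>y)}{A(1)}\sum_{i=1}^d\frac{c_i(x-y)^{i-1}}{(i-1)!}.$$

This kernel is nonzero for every $c$. By compactness, $\|\Gamma_c\|$ is bounded below for large $n$. Project each group on the leading left singular vector of $\Gamma_c$, and apply Assumption 2 successively. This gives $\Pr(|Vc|\le2s\sqrt N)\le C_Js^{\nu J}$.

For $s<1$, an $s^2$-net of the unit sphere has at most $(3/s^2)^d$ points. Therefore

$$\Pr\{\lambda_{\min}(V'V/N)\le s^2\}\le C_Js^{\nu J-2d}+\Pr(\|V\|>\sqrt N/s).$$

Since $J$ is arbitrary and $\|V\|=O_L(\sqrt N)$, the first claim follows.

Next let $c\in\mathbb R^K$ be a unit vector, viewed as a polynomial of degree less than $K$. The entry of $Xc$ at time $t$ is $\sum_{j<t}g_j\epsilon_{t-j}$, where $c(z)=g(z)A(z)(1-z)^d$. Hence $|(g_0,\dots,g_{K-1})|$ is bounded below. For large $n$ there are at least $K^2$ rows with $t=K,2K,\dots$, and Assumption 2 applies to them successively. For small $s$, the net argument gives

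$$\Pr\{\lambda_{\min}(X'X)\le s^2\}\le(3/s^2)^K(Cs^\nu)^{K^2}+\Pr(\|X\|>1/s).$$

Choose $C_1>0$ with $\|X\|=O_L(n^{C_1})$. For $s\le n^{-2C_1}$ and large $n$, the right side is at most $C_qs^q$ for each $q$. □

It follows that all candidate forecasts are $O_L(n^C)$. The same holds for the inverse Gram matrix of $(V,U)$, since the columns of $X$ are combinations of those of $(V,U)$ with polynomially bounded coefficients.

Let $\Pi$ be the projection on the columns of $V$. Define

$$\hat\Omega=\frac{U'(I-\Pi)U}N,\qquad\hat S=\frac{U'(I-\Pi)e^0}{\sqrt N},\qquad\tilde u=u_n^0-U'V(V'V)^{-1}v_n.$$

Put $n'=n-2K$, $N'=N-2K$ and $\mathcal F=\sigma(\epsilon_t:t\le n')$. With sums over $K\le t<n'$, define the $\mathcal F$-measurable quantities

$$\Omega^-=I+\frac1N\sum_t(u_tu_t'-I),\qquad S^-=\frac1{\sqrt N}\sum_tu_te_t,\qquad Z=\frac1{\sqrt{N'}}\sum_tu_t\epsilon_{t+1}.$$

**Lemma 6.** Entry by entry,

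$$\hat\Omega-\Omega^-=O_L(\sqrt K/N),\qquad\hat S-S^-=O_L(\sqrt{K/N}),\qquad\tilde u-u_n=O_L(N^{-1/2}),$$

$$\Omega^--I=O_L(N^{-1/2}),\qquad S^--Z=O_L(1/K),\qquad Z=O_L(1).$$

Moreover $V'e^0=O_L(\sqrt N)$, $e_n^0-e_n=O_L(1/n)$, $\|\hat\Omega^{-1}\|=O_L(1)$ and $\hat\sigma^2(K)=1+O_L(1/K)$.

*Proof.* We have $\|z_{t,\infty}-z_t\|_q\le C_q\sum_{j\ge t}|b_j|$, which is summable over $t\ge1$ and is $O(1/t)$. Replacing $u^0,e^0$ by $u,e$ therefore changes each inner product of two columns by $O_L(1)$, and each value at time $n$ by $O_L(1/n)$.

The means of $v_{t,i}u_{t,j}$ and $v_{t,i}e_t$ are $O(N^{-1/2})$. By (A.9), the entries of $V'U$ and $V'e^0$ are $O_L(\sqrt N)$. Lemma 5 then shows that $\Pi$ maps $e^0$ and each column of $U$ to a vector of norm $O_L(1)$. It also gives the bound for $\tilde u$.

By (A.9), centered sums of $u_{t,i}u_{t,j}$, $u_{t,j}e_t$ or $e_t^2$ over $\ell$ consecutive dates are $O_L(\sqrt\ell)$. Sums of $u_{t,j}\rho_t$ are $O_L(\sqrt{\ell B_m})$. With (A.10), these facts prove the entrywise bounds.

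It follows that $\|\hat\Omega-I\|_F=O_L(K/\sqrt N)$, so the event $\|\hat\Omega-I\|_F>1/2$ is negligible. Since $\|\hat\Omega^{-1}\|=O_L(n^C)$, we get $\|\hat\Omega^{-1}\|=O_L(1)$. Finally,

$$N\hat\sigma^2(K)=|e^0|^2-|\Pi e^0|^2-\hat S'\hat\Omega^{-1}\hat S=N(1+B_m)+O_L(\sqrt N+K).\qquad\square$$

The following comparison uses the Gaussian interpolation form of Stein's method; see Götze (1991).

**Lemma 7.** For every $q\ge2$ and every nonnegative 2-Lipschitz function $f$ on $\mathbb R^m$,

$$\big|\|f(Z)\|_q-\|f(G)\|_q\big|\le C_q.$$

*Proof.* After mollifying and adding one, we may assume that $f$ is smooth and $f\ge1$.

Write $Z=\sum_tp_t\epsilon_t$, where $p_t=u_{t-1}/\sqrt{N'}$ and $K<t\le n'$. The vector $Z$ is affine in each $\epsilon_t$. Its slope $c_t$ is $p_t$ plus a linear function of later innovations, so neither $p_t$ nor $c_t$ involves $\epsilon_t$. Both have norm $O_L(\sqrt{K/N})$.

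The matrix $\Sigma=\sum_tp_tc_t'$ has mean $I$. For each coordinate, the linear maps from the innovations to the sequences $(p_t)$ and $(c_t)$ have operator norm $O(N^{-1/2})$ and Frobenius norm $O(1)$. So (A.9) gives $\|\Sigma-I\|_F=O_L(K/\sqrt N)$.

For $0<s\le1$, put

$$g_s(z)=\mathrm Ef^q(\sqrt{1-s}\,z+\sqrt s\,G),\qquad f_s(z)=\mathrm Ef(\sqrt{1-s}\,z+\sqrt s\,G),\qquad\phi(s)=\mathrm Eg_s(Z).$$

Then $f_s\ge1$ is 2-Lipschitz and $\mathrm Ef_s(Z)^q\le\phi(s)$. For $s<1$,

$$2(1-s)\phi'(s)=\mathrm E\{\operatorname{tr}\nabla^2g_s(Z)-Z'\nabla g_s(Z)\}.$$

We have $|\nabla f^q|\le2qf^{q-1}$. By Gaussian concentration, its $L^2$ norm at $\sqrt{1-s}\,z+\sqrt s\,G$ is at most $C_qf_s(z)^{q-1}$. Gaussian integration by parts and Bessel's inequality therefore give

$$\|\nabla^2g_s\|_F\le C_q\frac{1-s}{\sqrt s}f_s^{q-1},\qquad|\nabla^3g_s[p,c,c]|\le C_q\frac{1-s}s|p||c|^2f_s^{q-1}.$$

For a smooth scalar function $k$, Taylor expansion at zero gives

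$$|\mathrm E\epsilon_tk(\epsilon_t)-\mathrm Ek'(\epsilon_t)|\le\mathrm E\Big\{(|\epsilon_t|+|\epsilon_t|^3)\sup_{|x|\le|\epsilon_t|}|k''(x)|\Big\}.$$

Apply this to $p_t'\nabla g_s(Z)$, conditionally on the other innovations, and sum over $t$. This replaces $Z'\nabla g_s(Z)$ by $\operatorname{tr}\{\Sigma\nabla^2g_s(Z)\}$. At the intermediate points, $f_s$ is at most $f_s(Z)+4|\epsilon_t||c_t|$. Hölder's inequality yields

$$|\phi'(s)|\le C_q\Big\{\frac K{\sqrt{Ns}}+\frac{N(K/N)^{3/2}}s\Big\}\phi(s)^{(q-1)/q}.$$

Hence $\phi^{1/q}$ varies on $[1/K,1]$ by at most $C_qK^{3/2}N^{-1/2}\log K$. This is bounded by Assumption 4. Finally, the Lipschitz property gives

$$\big|\phi(1/K)^{1/q}-\|f(Z)\|_q\big|\le2K^{-1}\big\||Z|\big\|_q+2K^{-1/2}\big\||G|\big\|_q\le C_q.\qquad\square$$

Write $\hat\Omega=\hat M'\hat M$, with $\hat M$ upper triangular and positive on the diagonal. In the rest of this subsection, and in the proof of Theorem 2, $\xi$ denotes

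$$\xi=\hat M\tau+(\hat M')^{-1}\hat S.$$

These are the coordinates of the response in the sample Gram–Schmidt basis of $(I-\Pi)U$. In particular, $\xi_j^2$ is the drop in the residual sum of squares when lag $d+j$ is added.

For a map $P:\mathbb R^m\to\mathbb R^m$, define

$$\hat y[P]=\hat y_{n+1}(K)-N^{-1/2}\tilde u'\hat M^{-1}P(\xi).$$

By partitioned regression, $P(\xi)=(1-\varphi)\xi$ gives the averaged forecast with cumulative weights $\varphi$. Put $\mu=y_{n+1}-\epsilon_{n+1}$. The excess MSPE of any forecast $\hat y$ is then $\mathrm E(\hat y-\mu)^2$.

**Lemma 8.** Let $P$ be nonrandom and 1-Lipschitz. Put $\beta=1+|P(\tau)|/\sqrt K$ and $u^+=u_n-\mathrm E(u_n\mid\mathcal F)$. Then $|\xi-\tau-Z|=O_L(1)$, and there is an $\mathcal F$-measurable vector $D_P$ such that

$$\sqrt N(\hat y[P]-\mu)=u^{+\prime}D_P-\sqrt N\rho_n+O_L(\beta),\qquad|D_P-Z+P(\tau+Z)|=O_L(\beta).\tag{A.13}$$

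Furthermore,

$$\sqrt N\|\hat y[P]-\mu\|_2=\big\{\mathrm E|G-P(\tau+G)|^2+T_m\big\}^{1/2}+O(\beta).\tag{A.14}$$

All bounds are uniform in $P$.

*Proof.* For $\Omega=M'M$, set

$$\xi(\Omega,S)=M\tau+(M')^{-1}S,\qquad D(\Omega,S)=\Omega^{-1}S-M^{-1}P(\xi(\Omega,S)).$$

From (A.12) and partitioned regression,

$$\hat y[P]-\mu=N^{-1/2}\tilde u'D(\hat\Omega,\hat S)-\rho_n+v_n'(V'V)^{-1}V'e^0-(e_n^0-e_n).$$

The last two terms are $O_L(N^{-1/2})$.

Both $\hat\Omega$ and $\Omega^-$ lie in the convex set $\{\|\Omega-I\|_F\le1/2\}$ outside negligible events. Redefine $\Omega^-=I$ when it does not. On this set the Cholesky map is Lipschitz in Frobenius norm, with a universal constant. Indeed $Y=(dM)M^{-1}$ is triangular, so

$$\|Y\|_F\le\|Y+Y'\|_F=\|(M')^{-1}(d\Omega)M^{-1}\|_F.$$

The same holds for every leading submatrix.

Take two of the pairs $(\hat\Omega,\hat S)$, $(\Omega^-,S^-)$ and $(I,Z)$. Suppose their matrices differ entrywise by $O_L(\delta)$ and their vectors by $O_L(\delta')$. Split $\tau$ into the ranges $2^l\le j<2^{l+1}$. On each range only the leading submatrix of order $2^{l+1}$ acts. By (A.10),

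$$|(M_1-M_2)\tau|=O_L\Big(\delta\sum_l2^l\sqrt{NB_{2^l-1}}\Big)=O_L(\delta\sqrt N).$$

Since $K^{3/2}=O(\sqrt N)$, the two values of $\xi(\Omega,S)$ differ in norm by $O_L(\delta\sqrt N+\delta'\sqrt K)$. With Lemma 6, this proves $|\xi-\tau-Z|=O_L(1)$.

It follows that $P(\xi(\Omega,S))$ and $D(\Omega,S)$ have norm $O_L(\beta\sqrt K)$ for all three pairs. Two values of $D$ then differ in norm by $O_L(\beta\delta\sqrt N+\beta\delta'\sqrt K)$. Take $D_P=D(\Omega^-,S^-)$. Lemma 6 gives

$$|D(\hat\Omega,\hat S)-D_P|=O_L(\beta K/\sqrt N),\qquad|D_P-D(I,Z)|=O_L(\beta).$$

Let $u^-=u_n-u^+$. Each entry of $u^-$ is $O_L(\sum_{j\ge K}|b_j|)=O_L(1/K)$. Hence $|\tilde u-u^+|=O_L(K^{-1/2})$, while $|\tilde u|=O_L(\sqrt K)$. The Cauchy–Schwarz inequality now proves (A.13).

The vector $u^+$ is independent of $\mathcal F$, and

$$\|\mathrm Eu^+u^{+\prime}-I\|=O(1/K),\qquad|\mathrm Eu^+\rho_n|=|\mathrm Eu^-\rho_n|=O(\sqrt{B_m/K}).$$

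Since $\rho_n$ is linear in the innovations, $\mathrm E(u^{+\prime}D_P\rho_n)=(\mathrm ED_P)'\mathrm Eu^+\rho_n$. Therefore

$$\mathrm E(u^{+\prime}D_P-\sqrt N\rho_n)^2=\mathrm E|D_P|^2+T_m+O\big(\beta\{\mathrm E|D_P|^2+T_m\}^{1/2}\big).$$

Combine this with (A.13), and apply Lemma 7 to $f(z)=|z-P(\tau+z)|$, to obtain (A.14). □

If $P$ is the projection on the coordinates beyond $j$, then (A.14) gives

$$\sqrt{NQ_n(d+j)}=\sqrt{j+T_j}+O\big(1+\sqrt{T_j/K}\big),\tag{A.15}$$

uniformly over $\max(1,d)\le d+j\le K$.

**Lemma 9.** Let the increments of a nonrandom function $p(k)$, which may depend on $n$, lie in a fixed compact subset of $(0,\infty)$. Let $\hat{\mathbf w}$ minimize $N\hat\sigma^2_{\mathbf w}+2s^2\sum_kw_kp(k)$ over $\mathcal H_n$, where $s>0$ is random and $|s^2/\hat\sigma^2(K)-1|\le CK/N$. Let $R_n$ be the Gaussian risk of Section A.1 for $\tau$ and $\pi_j=p(d+j)-p(d+j-1)$, omitting the coordinate $j=1$ when $d=0$. Then

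$$\sqrt{NQ_n(\hat{\mathbf w})}=\sqrt{R_n+T_m}+O(1).$$

*Proof.* Let $\zeta_k$ be the coordinates of the response in the Gram–Schmidt basis of $X$, so that $\zeta_{d+j}^2=\xi_j^2$. In cumulative weights the criterion is, up to a constant, (A.1) for $(\zeta_2,\dots,\zeta_K)$ with penalties $s^2\{p(k)-p(k-1)\}$. For $d\le1$, the forecast is therefore $\hat y[P_s]$. When $d=0$, the first coordinate of $P_s$ is taken to be zero.

Let $d\ge2$. By (A.12), $|\xi|^2\le N\hat\sigma^2(d)\le\sum_tz_{t+1}^2=O_L(N)$. The first $d-1$ lags span the columns $v_{\cdot,2},\dots,v_{\cdot,d}$, and $(1-L)^{d-1}y_t=\sqrt Nv_{t,1}$. So (A.12) also gives

$$|\zeta_d|\ge N\lambda_{\min}^{1/2}(V'V/N)-O_L(\sqrt N).$$

By Lemma 5, for each fixed $C'$,

$$\zeta_d^2\ge C'N\hat\sigma^2(d)\quad\text{outside a negligible event}.\tag{A.16}$$

For large $C'$, every slope (A.2) of $(\zeta_2,\dots,\zeta_d)$ then exceeds every slope of $\xi$. The minimization thus splits into these two parts.

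The shrinkage of the first part has norm at most $Cs$ by Lemma 1. It changes the forecast by at most

$$Cs\{v_n'(V'V)^{-1}v_n\}^{1/2}=O_L(N^{-1/2}).$$

Hence $\hat y_{n+1}(\hat{\mathbf w})=\hat y[P_s]+O_L(N^{-1/2})$ for every $d$.

Lemma 6 gives $s-1=O_L(1/K)$. By Lemma 1,

$$\sqrt N\,|\hat y[P_s]-\hat y[P_1]|\le C|\tilde u|\,\|\hat M^{-1}\|\,|s-1|\sqrt K=O_L(1).$$

Apply (A.14) to $P_1$, for which $\beta=O(1)$. When $d=0$, the omitted coordinate adds one to the Gaussian risk. □

### A.3 Proofs of the main results

Omitting the first coordinate changes $r_n^*$ by at most one, so the case $d=0$ needs no separate treatment below.

**Proof of Theorem 1.** Let $\bar k=\sum_k\hat w_kk$. At a minimizer of SMA or AMA, the gradient of the criterion is a positive multiple of the gradient of

$$N\hat\sigma^2_{\mathbf w}+2s^2\sum_kw_kk,$$

with $s^2=N\hat\sigma^2_{\hat{\mathbf w}}/(N+2\bar k)$ for SMA and $s^2=\hat\sigma^2_{\hat{\mathbf w}}$ for AMA. The displayed function is convex, so $\hat{\mathbf w}$ minimizes it as well. Comparison with the vertex $K$ gives

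$$\hat\sigma^2(K)\le\hat\sigma^2_{\hat{\mathbf w}}\le e^{2K/N}\hat\sigma^2(K).$$

Thus Lemma 9 applies to all three criteria with $p(k)=k$. By Lemma 4 and (A.11),

$$\sqrt{NQ_n(\hat{\mathbf w})}=\sqrt{H_n}+O(\sqrt{\log H_n}).$$

Square this and use $H_n\to\infty$. □

**Proof of Corollary 1.** The equivalence follows from (3.1). If $B_k\asymp k^{-\alpha}$, take $j=\min(m,\lfloor N^{1/(1+\alpha)}\rfloor)$ in (A.11). Then $T_j\ge cj$, so $N\eta_n\ge c'j$ for large $n$. Also $j/\log K\to\infty$. □

**Proof of Theorem 2.** Let $j_0$ be the least $j\ge1$ with $T_j\le1$. In each case, $j_0\le m$ for large $n$.

*(i) and (ii).* In case (i), $j_0$ and $N\eta_n$ are bounded. In case (ii), $j_0\sim\alpha^{-1}\log n$. Applying (A.11) at $j_0$ and at $\lfloor(1-\varepsilon)j_0\rfloor$, and letting $\varepsilon\downarrow0$, gives $N\eta_n\sim\alpha^{-1}\log n$. By Theorem 1, $NQ_n(\hat{\mathbf w})\sim\log K$ in (i), and $NQ_n(\hat{\mathbf w})\sim(\alpha^{-1}+\kappa)\log n$ in (ii).

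The efficiency of AIC is known under related conditions (Ing and Wei, 2005; Ing, Sin and Yu, 2012). We prove what is needed under ours.

Outside a negligible event, $\hat k\ge d$ by (A.16), and $|\hat\sigma^2(K)-1|\le0.01$ by the last display in the proof of Lemma 6. We intersect all events below with this one. We also have $\hat\sigma^2(\hat k)\le e^{2K/N}\hat\sigma^2(K)$.

For $j\ne j_0$, let $i=|j-j_0|$ and $I=(\min(j,j_0),\max(j,j_0)]$. Comparing AIC at $d+j$ and $d+j_0$ shows that $\hat k=d+j$ requires

$$|\xi_I|\ge1.4\sqrt i\quad(j>j_0),\qquad|\xi_I|\le2\sqrt i\quad(j<j_0).$$

Lemma 7 and Gaussian concentration give $(|Z_I|-\sqrt i)_+=O_L(1)$. Lemma 8 gives $|\xi-\tau-Z|=O_L(1)$. Moreover $|\tau_I|\le1$ for $j>j_0$, and $|\tau_I|\ge\sqrt{T_j}-1$ for $j<j_0$. By Markov's inequality,

$$\Pr(\hat k=d+j)\le\begin{cases}Ci^{-6},&j>j_0,\\C\min\{1,(i/T_j)^4\},&j<j_0.\end{cases}$$

Apply (A.13) to the two coordinate projections. Conditionally on $\mathcal F$, use $\|u^{+\prime}x\|_4\le C|x|$. This yields

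$$N\|\hat y_{n+1}(d+j)-\hat y_{n+1}(d+j_0)\|_4^2\le C(i+T_j).$$

Summing over $j$ with the Cauchy–Schwarz inequality,

$$N\,\mathrm E\{\hat y_{n+1}(\hat k)-\hat y_{n+1}(d+j_0)\}^2\le C+C\sum_{j<j_0}i\min(1,i/T_j).$$

In (i), the right side is bounded. In (ii), $T_{j_0-i}\ge e^{\alpha i}(\log n)^{-C}$, so it is $O((\log\log n)^2)$. By (A.15), $NQ_n(\hat k)=O(1)$ in (i), and $NQ_n(\hat k)\sim\alpha^{-1}\log n$ in (ii).

*(iii).* Put $\ell=(\log n)^{1/\gamma}$ and $w=\lceil\ell^{1-\gamma}\rceil$. Then $j_0\asymp\ell=o(K)$ and $H_n=O(\ell)$. By (A.3) and (A.4), the oracle gain is

$$g_n=\min_{0\le j\le m}(j+T_j)-(r_n^*+T_m)=\sum_j\Big\{\min(1,t_j)-\frac{t_j}{1+t_j}\Big\}.$$

Theorem 1 and (A.15) give

$$\Delta_n=\log K-g_n+O(\sqrt{\ell\log\ell}).\tag{A.17}$$

We claim that $cw\le g_n\le Cw\log\ell$.

For the upper bound, let $j_1$ be the largest index with $T_{j_1}\ge j_0^2$. The decay condition gives $j_0-j_1=O(w\log\ell)$. By (A.11), $g_n\le(j_0+1)-(j_1-1)$.

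For the lower bound, let $j(x)=\#\{j:t_j>x\}$, which minimizes $xj+T_j$ by (A.3). Since $j(1)+T_{j(1)}\le j_0+1$, we have $j(1)\asymp\ell$. The decay condition supplies an integer $L_0$ and a constant $C_1$ such that

$$T_{j(1)+L_0w}\le\tfrac12T_{j(1)},\qquad T_{j(1)-2w}\le C_1T_{j(1)}.$$

The first inequality and the minimality of $j(1)$ give $T_{j(1)}\le2L_0w$.

Fix $x>\max(1,2L_0C_1)$. If $j(x)>j(1)-w$, comparing $j(x)$ with $j(x)-w$ would give

$$xw\le T_{j(x)-w}\le T_{j(1)-2w}\le2L_0C_1w,$$

a contradiction. So at least $w$ indices satisfy $1<t_j\le x$. Each contributes at least $1/(1+x)$ to $g_n$, which proves the claim.

If $\gamma>1/2$, both $w\log\ell$ and $\sqrt{\ell\log\ell}$ are $o(\log n)$. If $\gamma<1/2$, both $\log n$ and $\sqrt{\ell\log\ell}$ are $o(w)$. The assertions now follow from (A.17). □

**Proof of Theorem 3.** Let $\mathcal X$ be the set of sequences $(\phi_j)$ with $|\phi_j|<1$ and finite norm $\sum_jj|\phi_j|$. It is open in a Banach space, so Baire's theorem applies.

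Each element of $\mathcal X$ is the partial autocorrelation sequence of a stationary process satisfying (2.2). Indeed, the Durbin–Levinson recursion

$$A_0=1,\qquad A_k(z)=A_{k-1}(z)-\phi_kz^kA_{k-1}(1/z)$$

keeps the $\ell^1$ norms below $\prod_j(1+|\phi_j|)$. It therefore converges in the weighted norm, and the limit satisfies $|A(z)|\ge\prod_j(1-|\phi_j|)$ on the closed disc. For this process,

$$1+B_k=\prod_{j>k}(1-\phi_j^2)^{-1},\qquad\theta_j=\phi_j\sqrt{1+B_{j-1}}.$$

Let $R_n$ be the risk in Lemma 9 with $\pi_j=\lambda_n$, and put

$$q_n=\frac{R_n+T_m}{1+r_n^*+T_m}.$$

For fixed $n$, $q_n$ is continuous on $\mathcal X$. Pass to a subsequence on which $\lambda_n\to\lambda$. We show that there is $c>0$ for which the open set $\bigcup_{n\ge n_0}\{q_n>1+c\}$ is dense for every $n_0$. It suffices to approximate a finitely supported sequence whose last nonzero index is $p\ge2$. In what follows, $\xi=\tau+G$.

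*Case $\lambda\le1$.* Keep the sequence fixed. Then $r_n^*+T_m\le p$ for large $n$, and $|\tau_p|\to\infty$. Fix $J$. For $p<j\le p+J$, bound (A.2) from below by restricting its maximum to $k\le p+J$. The terms with $i<p$ diverge. Hence $\liminf x_j$ is at least the corresponding slope for $(G_{p+1},\dots,G_{p+J})$ with $\pi\equiv1$.

By Fatou's lemma, $\liminf R_n$ is at least the risk of that zero-signal problem. By Lemma 4, this risk diverges with $J$. So $q_n\to\infty$.

*Case $\lambda>1$.* Put $c_0=(\lambda-1)/2$. For a fixed large $k$, add a partial autocorrelation at lag $k$ such that $\tau_k^2=c_0k$. The norm of this perturbation tends to zero as $n\to\infty$.

Take cumulative weights equal to one up to $p$, equal to $c_0/(1+c_0)$ on $(p,k]$, and zero afterwards. They give

$$r_n^*+T_m\le p+\frac{c_0k}{1+c_0}.$$

On the other hand, extending $G$ to an infinite sequence and $\tau$ by zeros, (A.2) gives

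$$\lambda_nx_k\le\sup_{l\ge k}\frac1{l-p}\sum_{p<j\le l}\xi_j^2.$$

The law of the right side does not depend on $n$. By the strong law of large numbers, it converges in probability to $1+c_0<\lambda$ as $k\to\infty$. Hence $\hat\varphi_k=0$ with probability close to one, and on that event the loss is at least $c_0k$. Choosing first $k$ and then $n$ large gives $q_n>1+c_0/2$.

The sequences with infinite support also form a dense $G_\delta$ set. By Baire's theorem, one of them has $\limsup q_n\ge1+c$. For an infinite-order process, $T_j\to\infty$ for each fixed $j$, so (A.11) gives $N\eta_n\to\infty$. Lemma 9 and (A.11) now show that $\limsup Q_n(\hat{\mathbf w}^\lambda)/\eta_n\ge1+c$. □

**Proof of Theorem 4.** Apply Lemma 9 with $p(k)=k+\sqrt{k\log k}$, numbering the retained coordinates from one. The function $\sqrt{x\log x}$ is increasing and concave on $[1,\infty)$. Hence $1\le\pi_j\le3$ and

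$$c\sqrt{k\log(k+1)}\le\sum_{j\le k}(\pi_j-1)\le h(k),$$

where $c>0$ depends only on $d$.

Let $Y_l=2^{-l/2}\max_{k<2^{l+1}}|\sum_{j\le k}(G_j^2-1)|$. Doob's inequality gives $\mathrm EY_l^6\le C$. By Lemma 2(i),

$$\mathrm E\Lambda(G^2-\pi)^2\le2\sum_{l\ge0}\mathrm E\big(Y_l-c\sqrt{l+1}\big)_+^2\le C\sum_{l\ge0}\frac{\mathrm EY_l^6}{(l+1)^2}\le C.$$

Lemmas 3 and 9 and (A.11) therefore yield

$$\sqrt{NQ_n(\hat{\mathbf w}^+)}=\sqrt{N\eta_n}+O\Big(\sqrt{\log H_n^+}\Big).$$

Squaring gives the stated bound. By (A.11), $N\eta_n$ diverges for an infinite-order process and is bounded for a finite-order process, which gives the last two assertions. □
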